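# Noise Thresholds for Recovering Sparse Networks from Their Communicability Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much noise can be tolerated when the adjacency matrix $\mathbf A$ of an unweighted network is to be recovered exactly from $\mathbf C=\exp(\mathbf A)+\mathbf N$. For directed networks with in- and out-degrees at most $d$, we show that the worst-case threshold for the entries of $\mathbf N$ is positive uniformly in the number of nodes, and that it is $d^{-\Theta(d)}$ for large $d$. No assumption is made on cycles, eigenvalues, or diagonalizability. For undirected networks the threshold is $e^{-\Theta(d)}$. The lower bound for directed networks follows from a dimension-free Lipschitz estimate for the inverse of the exponential on integer matrices with bounded absolute row and column sums, which we prove by Hermite–Padé approximation. The upper bound is obtained by an explicit construction. Two recovery methods attain the thresholds up to the constants in the exponents: (i) a local method for directed networks, whose cost is linear in the size of $\mathbf C$ for fixed $d$, though very large in $d$, and (ii) a method for undirected networks that solves logarithmically many convex problems.

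## 1 Introduction

A network is described by a graph with nodes $1,\dots,n$ and edges that may be directed. We consider unweighted graphs without loops or multiple edges; they need not be connected. The adjacency matrix $\mathbf A=[a_{ij}]$ has $a_{ij}=1$ when an edge points from node $i$ to node $j$, and $a_{ij}=0$ otherwise. Let $\mathcal D(n,d)$ be the set of $n\times n$ adjacency matrices whose row and column sums are at most the integer $d\ge1$, and let $\mathcal U(n,d)$ be the subset of symmetric matrices.

The communicability matrix $\exp(\mathbf A)$ counts the walks between each pair of nodes, a walk of length $k$ having weight $1/k!$; see Estrada and Rodriguez-Velazquez [5]. De la Cruz Cabrera, Jin, and Reichel [4] pose the problem of finding the edges from

$$\mathbf C=\exp(\mathbf A)+\mathbf N,\tag{1}$$

where $\mathbf N$ is unknown noise. They apply Newton and proximal gradient methods to an $\ell_1$-penalized least-squares problem. They prove that their Newton iteration has a fixed point with the correct edges if the noise is below an unspecified level that depends on the graph. This requires a nonsingularity hypothesis, which they verify for acyclic graphs.

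We address the underlying question: at what noise level does (1) determine every sparse network? Write $\|\cdot\|_{\max}$ for the largest absolute value of an entry, and define

$$\delta(d)=\inf\big\{\|\exp(\mathbf A)-\exp(\mathbf B)\|_{\max}:\ n\ge2,\ \mathbf A,\mathbf B\in\mathcal D(n,d),\ \mathbf A\ne\mathbf B\big\}.\tag{2}$$

Recovery of all these networks under all noise with $\|\mathbf N\|_{\max}\le\varepsilon$ is possible when $\varepsilon<\delta(d)/2$ and impossible when $\varepsilon>\delta(d)/2$. Define $\delta_{\rm sym}(d)$ in the same way with $\mathcal U(n,d)$.

It is not evident that $\delta(d)>0$. The Fréchet derivative of the exponential is singular when two eigenvalues differ by a nonzero multiple of $2\pi\mathrm i$; see Higham [8]. Large directed graphs of bounded degree can come arbitrarily close to this situation, and their adjacency matrices can be far from normal. Already for $d=4$, rounding the principal logarithm of noise-free data can reverse every edge.

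Wermuth [14] showed that matrices with algebraic entries commute if their exponentials do. Together with the transcendence of $\pi$, this implies that the exponential is injective on adjacency matrices, but it gives no bound that is uniform in $n$. In system identification, the non-uniqueness of the logarithm is known as aliasing. Yue, Thunberg, and Gonçalves [15] obtain uniqueness when the spectrum lies in a strip, and identifiability up to a finite class under sparsity and norm constraints. Petrica and Popescu [11] remove aliasing with an additional exact observation at an incommensurate time. Cedillo Vayson de Pradenne, Cotler, and Huang [3] treat a related problem for generic local Hamiltonians. Pozza and Tudisco [12] bound the effect of edge changes on $\exp(\mathbf A)$ from above, whereas (2) asks for a bound from below. We know of no earlier proof that $\delta(d)>0$ for all $d$.

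We prove this, and we show that

$$\delta(d)=d^{-\Theta(d)},\qquad \delta_{\rm sym}(d)=e^{-\Theta(d)},\qquad d\to\infty.\tag{3}$$

Thus, in the worst case, on the order of $d\log d$ correct digits of each entry of $\mathbf C$ are necessary and sufficient for directed networks of arbitrary size. On the order of $d$ digits are necessary and sufficient for undirected ones. The lower bound for $\delta(d)$ comes from the inequality

$$\|\mathbf A-\mathbf B\|\le(2d)^{\kappa d}\,\|\exp(\mathbf A)-\exp(\mathbf B)\|,\qquad\mathbf A,\mathbf B\in\mathcal D(n,d),$$

which holds in every entrywise $\ell_p$-norm with an absolute constant $\kappa$. We prove a more general version that allows signed weights that are multiples of $1/q$.

Section 2 introduces the polynomials on which the analysis rests. The stability inequality is proved in Section 3, and Section 4 shows that its exponent has the right order. Recovery methods and undirected networks are treated in Section 5, and Section 6 lists open questions. The appendix illustrates why the arithmetic nature of the entries has to be used.

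## 2 Some properties of the exponential function

This section fixes notation and puts a classical construction into the form that we need.

### 2.1 Norms and majorants

Absolute values of vectors and matrices, and inequalities between them, are understood entrywise. A norm is *monotone* if $|\mathbf x|\le|\mathbf y|$ implies $\|\mathbf x\|\le\|\mathbf y\|$. We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_2$ for the Euclidean and spectral norms.

For an entire function $f(z)=\sum_k f_kz^k$, let

$$[f]_\rho=\sum_{k\ge0}|f_k|\rho^k.$$

Then $[fg]_\rho\le[f]_\rho[g]_\rho$. If $\mathbf T$ has operator norm at most $\rho$, then $f(\mathbf T)$ has operator norm at most $[f]_\rho$. We will use the entire function

$$\varphi(z)=\frac{e^z-1}{z}=\sum_{k\ge0}\frac{z^k}{(k+1)!}.$$

Constants implied by $O(\cdot)$ are absolute.

### 2.2 Hermite–Padé polynomials

The next result provides integer polynomials of degree $O(\rho)$ that are very close to multiples of $\varphi$. The contour integral and the determinant argument go back to Hermite. Mahler [9, 10] developed them to bound approximations of logarithms and of $\pi$. We give the details for our choice of parameters.

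**PROPOSITION 1.** *Let $q\ge1$ be an integer and let $\rho\ge2$. Set $r=\lceil24\rho\rceil$ and $m=\lceil2\log(qr)\rceil$. There are polynomials $p_0,\dots,p_m\in\mathbb Z[qz]$ of degree $r$, with no common zero in $\mathbb C\setminus\{0\}$, and real entire functions $g_i,h_i$ such that*

$$p_i=g_i+h_i\varphi,\qquad[g_i]_\rho\le(qr)^{-r},\qquad[h_i]_\rho\le(q\rho)^{O(\rho)}.\tag{4}$$

*Proof.* Let $\nu=(m+1)r$. For $0\le i,j\le m$, let $r_{ij}=r+1$ if $i=j$, and $r_{ij}=r$ otherwise. Integrating over a large circle, define

$$F_i(z)=\frac1{2\pi\mathrm i}\oint\frac{e^{\zeta z}\,d\zeta}{\prod_{j=0}^m(\zeta-j)^{r_{ij}}}=\sum_{j=0}^mP_{ij}(z)e^{jz}.$$

The residue at $\zeta=j$ gives

$$P_{ij}(z)=c_{ij}\sum_{k+l=r_{ij}-1}\gamma_l\frac{z^k}{k!},$$

where

$$c_{ij}=\prod_{t\ne j}(j-t)^{-r_{it}},\qquad\sum_{l\ge0}\gamma_lw^l=\prod_{t\ne j}\Big(1+\frac w{j-t}\Big)^{-r_{it}}.$$

In particular, $P_{ij}$ has degree exactly $r_{ij}-1$.

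Expand the integrand at $\zeta=\infty$. This shows that $F_i$ vanishes to order $\nu$ at the origin. It also shows that the coefficient of $z^{\nu+k}/(\nu+k)!$ is the complete homogeneous symmetric polynomial of degree $k$ in the $\nu+1$ poles, counted with multiplicity. This coefficient lies between $0$ and $\binom{\nu+k}km^k$, so

$$[F_i]_\rho\le\rho^\nu e^{m\rho}/\nu!.\tag{5}$$

The polynomial $\det[P_{ij}(z)]$ has degree exactly $\nu$, since only the diagonal product attains this degree. Adding $e^{jz}$ times column $j$ to column $0$, for $j=1,\dots,m$, turns column $0$ into $(F_i)$. Hence the determinant also vanishes to order $\nu$ at the origin, and

$$\det[P_{ij}(z)]=cz^\nu,\qquad c\ne0.\tag{6}$$

Let $L=\operatorname{lcm}(1,\dots,m)$; Hanson [7] proved that $L\le3^m$. Set $\Delta=q^rr!\,(m!L)^r$. The number $L^l\gamma_l$ is an integer. Moreover, $1/|c_{ij}|$ equals $(j!(m-j)!)^r$ if $i=j$, and has the additional factor $|j-i|$ if $i\ne j$. We have $l\le r$ in the first case and $l\le r-1$ in the second, and always $k\le r$. Therefore $\Delta P_{ij}\in\mathbb Z[qz]$.

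Comparison with $(1-w)^{-mr-1}$ gives $|\gamma_l|\le\binom{mr+l}l\le2^\nu$. Also $(m!)^r|c_{ij}|\le2^\nu$ and $L^r\le3^\nu$. Thus

$$[\Delta P_{ij}]_\rho\le(qr)^r12^\nu e^\rho.\tag{7}$$

Now define

$$p_i=\Delta\sum_{j=0}^mP_{ij},\qquad g_i=\Delta F_i,\qquad h_i=-\Delta z\sum_{j=1}^mP_{ij}\,(1+e^z+\dots+e^{(j-1)z}).$$

Then $p_i=g_i+h_i\varphi$, and $p_i\in\mathbb Z[qz]$ has degree $r$. At a common zero of the $p_i$, the matrix $[P_{ij}]$ annihilates the vector of ones. By (6), this can only happen at the origin.

We use (5) together with $(m!L)^r\le(3(m+1))^\nu$, $\nu!\ge(\nu/e)^\nu$, and $\rho\le r/24$. This gives

$$[g_i]_\rho\le(qr)^r\Big(\frac{3e\rho}{r}\,e^{1/24}\Big)^\nu\le(qr)^r\Big(\frac{e^{25/24}}8\Big)^\nu\le(qr)^re^{-\nu}\le(qr)^{-r}.$$

Finally, (7) yields $[h_i]_\rho\le\rho m^2(qr)^r12^\nu e^{m\rho}$. This is $(q\rho)^{O(\rho)}$ because $\nu=O(\rho\log(q\rho))$. ■

## 3 Stability of the inverse problem

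Subsection 3.1 proves a linear estimate. Subsection 3.2 applies it twice to compare two exponentials.

### 3.1 A lower bound on integer vectors

The matrix $\varphi(\mathbf T)$ may be very close to singular. We show that it nevertheless cannot shrink bounded integer vectors by much.

**PROPOSITION 2.** *Let $q\ge1$ be an integer and let $\rho\ge2$. Let $\mathbf T$ be a square matrix such that $q\mathbf T$ has integer entries and the row sums of $|\mathbf T|$ are at most $\rho$. Let $\|\cdot\|$ be a monotone norm with $\|\,|\mathbf T|\mathbf y\|\le\rho\|\mathbf y\|$ for all $\mathbf y$. Then every integer vector $\mathbf x$ with $\|\mathbf x\|_{\max}\le(q\rho)^2$ satisfies*

$$\|\mathbf x\|\le(q\rho)^{O(\rho)}\,\|\varphi(\mathbf T)\mathbf x\|.$$

*Proof.* The operator norm of $\mathbf T$ is at most $\rho$ for both $\|\cdot\|$ and $\|\cdot\|_{\max}$. Let $\mathbf y=\varphi(\mathbf T)\mathbf x$. By (4),

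$$p_i(\mathbf T)\mathbf x=g_i(\mathbf T)\mathbf x+h_i(\mathbf T)\mathbf y.\tag{8}$$

The left-hand side is an integer vector, while $\|g_i(\mathbf T)\mathbf x\|_{\max}\le(qr)^{-r}(q\rho)^2\le1/2$. It follows entry by entry that $|p_i(\mathbf T)\mathbf x|\le2|h_i(\mathbf T)\mathbf y|$. Hence the nonnegative integer vector $\mathbf u=\sum_i|p_i(\mathbf T)\mathbf x|$ satisfies

$$\|\mathbf u\|\le(q\rho)^{O(\rho)}\|\mathbf y\|.\tag{9}$$

The real linear combinations of the $p_i$ that vanish at a given point of $\mathbb C\setminus\{0\}$ form a proper subspace of their span. So there is a nonzero combination that vanishes at no nonzero root of $p_0$. Its greatest common divisor with $p_0$ is $z^s$ for some $s\le r$. Bézout's identity gives real polynomials $a_i$ with

$$z^s=\sum_ia_ip_i,\qquad\deg a_i\le r.\tag{10}$$

We need no bound on the coefficients of the $a_i$, because (10) is only used to locate zero entries. Consider the nonnegative integer vector

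$$\mathbf v=\sum_{k=0}^r(q|\mathbf T|)^k\mathbf u.$$

If an entry of $\mathbf v$ vanishes, then the same entry of $\mathbf T^kp_i(\mathbf T)\mathbf x$ vanishes for all $i$ and all $k\le r$. By (10), so does that entry of $\mathbf T^s\mathbf x$. All other entries of $\mathbf v$ are at least one, and $\|\mathbf T^s\mathbf x\|_{\max}\le(q\rho)^{r+2}$. Therefore $|\mathbf T^s\mathbf x|\le(q\rho)^{r+2}\mathbf v$, and (9) gives

$$\|\mathbf T^s\mathbf x\|\le(r+1)(q\rho)^{2r+2}\|\mathbf u\|\le(q\rho)^{O(\rho)}\|\mathbf y\|.\tag{11}$$

It remains to remove the factor $\mathbf T^s$. The Taylor coefficients of $1/\varphi$ satisfy $b_0=1$ and $b_k=-\sum_{j=1}^kb_{k-j}/(j+1)!$. By induction, $|b_k|\le1$. Let $b(z)=\sum_{k<s}b_kz^k$. Then $1=b\varphi+z^sw$ for an entire function $w$, with $[b]_\rho\le r\rho^r$ and $[w]_\rho\le1+r\rho^re^\rho$. The assertion follows from (11) and

$$\mathbf x=b(\mathbf T)\mathbf y+w(\mathbf T)\mathbf T^s\mathbf x.\tag{12}$$

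■

### 3.2 The inverse Lipschitz estimate

We first bound the commutator of the two matrices and then their difference. The first step is a quantitative form of the theorem of Wermuth [14]. It uses the map $\mathbf Y\mapsto\mathbf{AY}-\mathbf{YA}$, as in the proof by Schmoeger [13].

**THEOREM 1.** *There is an absolute constant $\kappa\ge1$ with the following property. Let $q\ge1$ be an integer and let $R\ge1$. Let $\mathbf A,\mathbf B\in\mathbb R^{n\times n}$ have entries in $q^{-1}\mathbb Z$, and assume that all row and column sums of $|\mathbf A|$ and $|\mathbf B|$ are at most $R$. Let $\|\cdot\|$ be a monotone norm on $\mathbb R^{n\times n}$ such that*

$$\|\,|\mathbf M|\mathbf Y\|\le R\|\mathbf Y\|,\qquad\|\mathbf Y|\mathbf M|\,\|\le R\|\mathbf Y\|\tag{13}$$

*for $\mathbf M\in\{\mathbf A,\mathbf B\}$ and all $\mathbf Y$. Then*

$$\|\mathbf A-\mathbf B\|\le(2qR)^{\kappa R}\,\|\exp(\mathbf A)-\exp(\mathbf B)\|.\tag{14}$$

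*In particular, (14) holds for every entrywise $\ell_p$-norm, $1\le p\le\infty$.*

*Proof.* Set $\rho=2R$ and

$$\mathbf E=e^{\mathbf A}-e^{\mathbf B},\qquad\mathbf X=\mathbf{AB}-\mathbf{BA},\qquad\mathbf D=\mathbf A-\mathbf B.$$

Regard matrices as vectors with $n^2$ entries. The operator $\mathbf T:\mathbf Y\mapsto\mathbf{AY}-\mathbf{YA}$ satisfies the hypotheses of Proposition 2, because $|\mathbf T|$ is entrywise at most the matrix of $\mathbf Y\mapsto|\mathbf A|\mathbf Y+\mathbf Y|\mathbf A|$. Since $\mathbf X=\mathbf T(\mathbf B)$ and $\mathbf B$ commutes with $e^{\mathbf B}$,

$$\varphi(\mathbf T)\mathbf X=e^{\mathbf A}\mathbf Be^{-\mathbf A}-\mathbf B=(\mathbf{EB}-\mathbf{BE})e^{-\mathbf A}.$$

The right-hand side has norm at most $2Re^R\|\mathbf E\|$. The entries of $q^2\mathbf X$ are integers of absolute value at most $2q^2R^2\le(q\rho)^2$. Proposition 2 gives

$$\|\mathbf X\|\le(q\rho)^{O(\rho)}\|\mathbf E\|.\tag{15}$$

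Next, let $\mathbf F(t)=e^{(1-t)\mathbf D}e^{t\mathbf A}e^{-t\mathbf B}$. Then $\mathbf F(0)=e^{\mathbf D}$ and $\mathbf F(1)=\mathbf I+\mathbf Ee^{-\mathbf B}$. Moreover,

$$\mathbf F'(t)=e^{(1-t)\mathbf D}\big(\mathbf Be^{t\mathbf A}-e^{t\mathbf A}\mathbf B\big)e^{-t\mathbf B}=-e^{(1-t)\mathbf D}\Big(\int_0^te^{\tau\mathbf A}\mathbf Xe^{(t-\tau)\mathbf A}\,d\tau\Big)e^{-t\mathbf B}.$$

Thus $\|\mathbf F'(t)\|\le e^{2R}\|\mathbf X\|$ for $0\le t\le1$, and

$$\|\varphi(\mathbf D)\mathbf D\|=\|e^{\mathbf D}-\mathbf I\|\le e^R\|\mathbf E\|+e^{2R}\|\mathbf X\|.\tag{16}$$

Apply Proposition 2 again, now to the operator $\mathbf Y\mapsto\mathbf{DY}$ and the integer matrix $q\mathbf D$, whose entries are at most $q\rho$ in absolute value. With (15) and (16), this proves (14).

Finally, a nonnegative matrix with row and column sums at most $R$ has induced $p$-norm at most $R$. Hence the entrywise $\ell_p$-norms satisfy (13). ■

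The theorem also controls the number of errors when the noise is too large for exact recovery.

**COROLLARY 1.** *Let $\mathbf A\in\mathcal D(n,d)$, and let $\mathbf C$ be given by (1) with arbitrary $\mathbf N$. Any minimizer $\widehat{\mathbf A}$ of $\|\exp(\mathbf B)-\mathbf C\|_F$ over $\mathbf B\in\mathcal D(n,d)$ differs from $\mathbf A$ in at most $4(2d)^{2\kappa d}\|\mathbf N\|_F^2$ entries.*

*Proof.* We have $\|\exp(\widehat{\mathbf A})-\exp(\mathbf A)\|_F\le2\|\mathbf N\|_F$, and the number of wrong entries is $\|\widehat{\mathbf A}-\mathbf A\|_F^2$. Apply (14) with $q=1$ and $R=d$. ■

## 4 Directed networks with almost equal communicability

One might expect that the factor $d^{O(d)}$ in Theorem 1 can be replaced by $e^{O(d)}$. This section shows that it cannot. We first construct an integer matrix $\mathbf T$ and an axis vector $\mathbf x$ for which $\omega(\mathbf T)\mathbf x$ is unusually small, where $\omega$ is a polynomial whose zeros are multiples of $2\pi$. We then turn $\mathbf T$ into a graph.

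### 4.1 An integer matrix

Fix integers $q,k\ge1$, and let $M=36qk$. Let $\lambda_0,\dots,\lambda_{2k-1}$ be the numbers $2\pi qj$ with $j=\pm1,\dots,\pm k$, and set $\lambda_j=0$ for $j\ge2k$. Introduce the monic polynomials

$$\omega_0=1,\qquad\omega_{j+1}(z)=(z-\lambda_j)\,\omega_j(z).$$

**PROPOSITION 3.** *There are an integer matrix $\mathbf T$ of order at most $(2M)^{2k}$ and an axis vector $\mathbf x$ such that:*

1. *the entries of $|\mathbf T|$ are at most $M$, its row sums are at most $2M$, and its column sums are at most $9M$;*
2. *$\|\omega_{2k}(\mathbf T)\mathbf x\|_{\max}\le2$.*

*Proof.* Call a linear functional $a:\mathbb R[z]\to\mathbb R$ *integral* if $a(z^i)\in\mathbb Z$ for all $i\ge0$. Let $\mathcal L_j$ be the additive group of integral functionals that vanish on all polynomials of degree less than $j$. For $a\in\mathcal L_j$, the value $a(\omega_j)=a(z^j)$ is an integer. Define

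$$\|a\|=\sup_{i\ge0}|a(\omega_i)|,\qquad(Sa)(f)=a(zf).$$

Since $(Sa)(\omega_i)=a(\omega_{i+1})+\lambda_ia(\omega_i)$, we have $\|Sa\|\le8qk\|a\|$.

We need two facts. Both are obtained by successive rounding, in the manner of the nearest plane method of Babai [1].

(a) *There is $e_j\in\mathcal L_j$ with $e_j(\omega_j)=1$ and $\|e_j\|=1$.* Set $e_j(z^i)=0$ for $i<j$ and $e_j(z^j)=1$. For $i=j+1,j+2,\dots$, choose the integer $e_j(z^i)$ so that $|e_j(\omega_i)|\le1/2$. This is possible because $\omega_i$ is monic.

(b) *Every $b\in\mathcal L_j$ with $\|b\|\le M$ is a sum of $M$ elements $a_1,\dots,a_M\in\mathcal L_j$ with $\|a_l\|\le2$.* Suppose that the $a_l$ have been defined, with sum $b$, on polynomials of degree less than $i$. The real numbers

$$t_l=b(\omega_i)/M+a_l(z^i-\omega_i),\qquad l=1,\dots,M,$$

have the integer sum $b(z^i)$. Round each $t_l$ to its floor or ceiling so that the sum is preserved, and let $a_l(z^i)$ be the result. Then $|a_l(\omega_i)-b(\omega_i)/M|<1$, so $|a_l(\omega_i)|\le2$. For $i<j$ all $t_l$ vanish, so $a_l\in\mathcal L_j$.

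Now let $a\in\mathcal L_j$ with $\|a\|\le2$. We claim that

$$Sa=\alpha e_{j-1}+\beta e_j+a_1+\dots+a_M,\tag{17}$$

where $\alpha,\beta$ are integers with $|\alpha|\le2$ and $|\beta|\le M/2$, and where $a_l\in\mathcal L_{j+1}$ with $\|a_l\|\le2$. The term $\alpha e_{j-1}$ is absent when $j=0$.

To see this, note that for $j\ge1$ we have $Sa\in\mathcal L_{j-1}$. Take $\alpha=(Sa)(\omega_{j-1})=a(\omega_j)$. Then $Sa-\alpha e_{j-1}$ belongs to $\mathcal L_j$ and has norm at most $16qk+2\le M/2$. For $j=0$ the same holds for $Sa$ itself. Let $\beta$ be the value of this functional at $\omega_j$. Subtracting $\beta e_j$ leaves an element of $\mathcal L_{j+1}$ of norm at most $M$, to which (b) applies.

Take a rooted tree with levels $0,\dots,2k-1$, in which each vertex above the last level has $2M$ children. Each vertex carries two indices of the matrix $\mathbf T$, one *basic* and one *free*. We assign to each index $v$ at level $j$ a functional $a^{(v)}\in\mathcal L_j$ of norm at most $2$. Every basic index at level $j$ receives $e_j$, and the free index of the root receives $0$.

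The remaining functionals and the rows of $\mathbf T$ are defined level by level. Allot $M$ children of each vertex to its basic index and the other $M$ to its free index. For an index $v$ at level $j$, expand $Sa^{(v)}$ as in (17), and assign $a_1,\dots,a_M$ to the free indices of the children allotted to $v$. Row $v$ of $\mathbf T$ has

- the entry $\alpha$ at the basic index of the parent vertex,
- the entry $\beta$ at the basic index of its own vertex,
- the entry $1$ at the free index of each allotted child,

and zeros elsewhere. On the last level the terms $a_l$ are dropped.

There are at most $(2M)^{2k}$ indices. The entries of $|\mathbf T|$ are at most $M/2$, and its row sums are at most $2+M/2+M\le2M$. The column sum for a free index is at most $1$. For a basic index it is at most $2\cdot M/2+2M\cdot2\cdot2=9M$. This proves the first assertion.

The dropped functionals lie in $\mathcal L_{2k}$. Hence

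$$a^{(v)}(z^{i+1})=\sum_wT_{vw}\,a^{(w)}(z^i),\qquad0\le i<2k.$$

Let $x_v=a^{(v)}(1)$. Then $\mathbf x$ is the axis vector of the basic index of the root. By induction, $(\mathbf T^i\mathbf x)_v=a^{(v)}(z^i)$ for $i\le2k$. Therefore $(\omega_{2k}(\mathbf T)\mathbf x)_v=a^{(v)}(\omega_{2k})$, which has absolute value at most $2$. ■

### 4.2 The threshold for directed networks

We treat the scaled communicability matrices $\exp(\mathbf A/q)$. The case $q=1$ corresponds to (1).

**THEOREM 2.** *There is an absolute constant $d_0$ such that, for all integers $d\ge d_0$ and $1\le q\le d$, there are $n$ and distinct $\mathbf A,\mathbf B\in\mathcal D(n,d)$ with*

$$\|\exp(\mathbf A/q)-\exp(\mathbf B/q)\|_F\le d^{-d/(2000q)}.$$

*Proof.* If $q>d/324$, compare the graph with one edge to the graph with none. The distance is $1/q<324/d$, which suffices for large $d$.

Otherwise, let $k=\lfloor d/(324q)\rfloor\ge1$. Then $k\ge d/(648q)$ and $d/18\le M\le d/9$. Take $\mathbf T$ and $\mathbf x$ from Proposition 3, and let $o$ be the index with $x_o=1$.

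Form a graph with nodes $(v,c,l)$, where $v$ is an index of $\mathbf T$, $c\in\mathbb Z/4\mathbb Z$, and $l\in\mathbb Z/M\mathbb Z$. For each $T_{vw}\ne0$, include the edges

$$(v,c,l)\to(w,\ c+\operatorname{sign}T_{vw},\ l+t),\qquad t=1,\dots,|T_{vw}|.$$

There are no loops, since $c$ changes along each edge. There are no multiple edges, since $|T_{vw}|\le M$. The out-degrees are at most $2M$ and the in-degrees at most $9M$. Let $\mathbf G$ be the adjacency matrix, and define a linear map $\mathbf Q$ by $(\mathbf{Qy})_{(v,c,l)}=\mathrm i^cy_v$. Because $\mathrm i^{\pm1}=\pm\mathrm i$,

$$\mathbf{GQ}=\mathbf Q(\mathrm i\mathbf T),\qquad\|\mathbf{Qy}\|_2=2\sqrt M\,\|\mathbf y\|_2.\tag{18}$$

Let $\mathbf z_+$ and $\mathbf z_-$ be the indicator vectors of the nodes $(o,0,\cdot)$ and $(o,2,\cdot)$, respectively. Then $\mathbf z_+-\mathbf z_-=\operatorname{Re}(\mathbf{Qx})$. Add one more node and set

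$$\mathbf A=\begin{bmatrix}\mathbf G&\mathbf z_+\\\mathbf 0&0\end{bmatrix},\qquad\mathbf B=\begin{bmatrix}\mathbf G&\mathbf z_-\\\mathbf 0&0\end{bmatrix}.$$

These are distinct adjacency matrices with degrees at most $9M\le d$. The matrices $\exp(\mathbf A/q)$ and $\exp(\mathbf B/q)$ differ only in the upper right block. By (18), the difference there is

$$q^{-1}\varphi(\mathbf G/q)(\mathbf z_+-\mathbf z_-)=q^{-1}\operatorname{Re}\big(\mathbf Q\,\varphi(\mathrm i\mathbf T/q)\mathbf x\big).\tag{19}$$

The function $\varphi(\mathrm iz/q)$ vanishes at the $2k$ simple zeros of $\omega_{2k}$. So $\varphi(\mathrm iz/q)=g(z)\omega_{2k}(z)$ for an entire function $g$. On the circle $|z|=10M$ we have $|\varphi(\mathrm iz/q)|\le e^{360k}$. We also have $|\omega_{2k}(z)|\ge(9M)^{2k}$ there, because $|\lambda_j|\le M$. Since $\|\mathbf T\|_2\le\sqrt{2M\cdot9M}\le5M$, Cauchy's estimates give

$$\|g(\mathbf T)\|_2\le[g]_{5M}\le2e^{360k}(9M)^{-2k}.$$

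Proposition 3 gives $\|\omega_{2k}(\mathbf T)\mathbf x\|_2\le2(2M)^k$. The Euclidean norm of (19) is therefore at most

$$8\sqrt M\,e^{360k}\Big(\frac2{81M}\Big)^k\le\big(e^{360}M^{-1/2}\big)^k.$$

For large $d$ this is at most $d^{-k/3}\le d^{-d/(2000q)}$. ■

Let $\delta(d,q)$ be defined as in (2), with $\exp(\mathbf A/q)-\exp(\mathbf B/q)$ in place of $\exp(\mathbf A)-\exp(\mathbf B)$.

**COROLLARY 2.** *For every $d\ge1$ we have $\delta(d)\ge(2d)^{-\kappa d}$. For integers $d\ge d_0$ and $1\le q\le d$,*

$$q^{-1}(2d)^{-\kappa d/q}\le\delta(d,q)\le d^{-d/(2000q)}.$$

*Thus $\delta(d,q)=d^{-\Theta(d/q)}$ uniformly in this range. The same bounds hold when the distance in (2) is measured in the spectral or Frobenius norm.*

*Proof.* Apply Theorem 1 to $\mathbf A/q$ and $\mathbf B/q$ with $R=d/q$ and the norm $\|\cdot\|_{\max}$. Then use Theorem 2 and $\|\cdot\|_{\max}\le\|\cdot\|_2\le\|\cdot\|_F$. ■

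## 5 Recovery methods

This section describes a method for directed networks and one for undirected networks. It also completes the proof of (3).

### 5.1 A local method for directed networks

Theorem 1 allows weighted norms. This makes it possible to find the edges leaving a node from a number of entries of $\mathbf C$ that depends only on $d$. Define

$$\varepsilon_d=\tfrac1{16}(4d)^{-2\kappa d},\qquad\ell=\lceil\log_2(e^{2d}/\varepsilon_d)\rceil,\qquad\tau(z)=\sum_{k=0}^\ell\frac{z^k}{k!}.$$

Every adjacency matrix $\mathbf B$ with degrees at most $d$ satisfies

$$\|\exp(\mathbf B)-\tau(\mathbf B)\|_{\max}\le\sum_{k>\ell}\frac{d^k}{k!}\le2^{-\ell}e^{2d}\le\varepsilon_d.\tag{20}$$

**Algorithm 5.1.1** Local recovery

**Input:** $\mathbf C=[c_{ij}]\in\mathbb R^{n\times n}$ and the degree bound $d$

**Output:** an adjacency matrix $\widehat{\mathbf A}$

1. Form the undirected graph $\mathcal H$ in which $i\ne j$ are adjacent when $\max\{c_{ij},c_{ji}\}\ge3/4$.
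2. For each node $v$:
   - Let $U$ and $U'$ be the sets of nodes within distance $2\ell$ and $\ell$, respectively, of $v$ in $\mathcal H$.
   - Enumerate the directed graphs on $U$ whose degrees are at most $d$ and whose edges join neighbors in $\mathcal H$. Accept the first adjacency matrix $\mathbf B$ with $|\tau(\mathbf B)_{ij}-c_{ij}|\le2\varepsilon_d$ for all $i,j\in U'$.
   - Let row $v$ of $\widehat{\mathbf A}$ be row $v$ of $\mathbf B$, extended by zeros.

**THEOREM 3.** *Let $\mathbf A\in\mathcal D(n,d)$ and $\|\mathbf N\|_{\max}\le\varepsilon_d$. Then Algorithm 5.1.1 returns $\mathbf A$. It uses $O(n^2)+K_dn$ arithmetic operations and comparisons, where $K_d\le\exp\exp(O(d^2\log(2d)))$.*

*Proof.* Since $\exp(\mathbf A)\ge\mathbf A$, every edge of $\mathbf A$ joins neighbors in $\mathcal H$. If $c_{ij}\ge3/4$, then $\exp(\mathbf A)_{ij}\ge1/2$. The row and column sums of $\exp(\mathbf A)$ are at most $e^d$, so the degrees of $\mathcal H$ are at most $4e^d$. Hence $|U|\le(1+4e^d)^{2\ell}$, where $\ell=O(d\log(2d))$. There are at most $2^{|U|^2}$ candidates for each node, which gives the operation count.

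Fix $v$, and let $\mathbf A_U$ be the principal submatrix of $\mathbf A$ on $U$. A walk of length at most $\ell$ that starts in $U'$ stays in $U$. Therefore $\tau(\mathbf A_U)$ and $\tau(\mathbf A)$ agree on $U'\times U'$. By (20), $\mathbf A_U$ passes the test, so some matrix $\mathbf B$ is accepted. Applying (20) to both $\mathbf B$ and $\mathbf A_U$ gives

$$|\exp(\mathbf B)_{ij}-\exp(\mathbf A_U)_{ij}|\le6\varepsilon_d,\qquad i,j\in U'.\tag{21}$$

Let $s_i$ be the distance from $v$ to $i$ in $\mathcal H$, and consider the monotone norm

$$\|\mathbf Y\|_v=\max_{i,j\in U}2^{-\max\{s_i,s_j\}}|y_{ij}|.$$

The weights change by at most a factor $2$ along an edge of $\mathcal H$. Hence (13) holds for $\mathbf A_U$ and $\mathbf B$ with $R=2d$.

Outside $U'\times U'$, the weights are at most $2^{-\ell}$, and the entries of both exponentials lie in $[0,e^d]$. With (21), this shows that $\|\exp(\mathbf B)-\exp(\mathbf A_U)\|_v\le6\varepsilon_d$. Theorem 1 yields

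$$\|\mathbf B-\mathbf A_U\|_v\le(4d)^{2\kappa d}\cdot6\varepsilon_d=3/8.$$

A difference in row $v$ could only occur at a neighbor of $v$ in $\mathcal H$, where the weight is $1/2$. So the two rows agree. ■

For Gaussian noise, the size of the network enters only through a factor $\sqrt{\log n}$.

**COROLLARY 3.** *Fix $d\ge d_0$. Let the entries of $\mathbf N$ be independent normal variables with mean $0$ and variance $\sigma^2$, where $\sigma$ may depend on $n$.*

1. *If $\sigma\le\varepsilon_d/(3\sqrt{\log n})$, then Algorithm 5.1.1 recovers each $\mathbf A\in\mathcal D(n,d)$ with probability at least $1-2n^{-5/2}$.*
2. *If $\sigma\ge d^{-d/2000}/\sqrt{\log n}$, then for any method the smallest probability of exact recovery over $\mathbf A\in\mathcal D(n,d)$ tends to zero as $n\to\infty$.*

*Proof.* The first statement follows from Theorem 3, the Gaussian tail bound, and a union bound over the $n^2$ entries.

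For the second, take the two graphs of Theorem 2 with $q=1$. Let them have $n_0$ nodes, and let $\eta\le d^{-d/2000}$ be the Frobenius distance between their exponentials. Form $\lfloor n/n_0\rfloor$ disjoint blocks, and leave the remaining nodes isolated. In each block place one of the two graphs, independently and with equal probabilities.

The optimal test for one block errs with probability

$$P\big(Z>\eta/(2\sigma)\big)\ge P\big(Z>\tfrac12\sqrt{\log n}\big)=n^{-1/8+o(1)},$$

where $Z$ is standard normal. The posterior distribution is a product over the blocks. So any method has average success probability at most $(1-n^{-1/8+o(1)})^{\lfloor n/n_0\rfloor}$, which tends to zero. ■

### 5.2 A convex method for undirected networks

Write $\langle\mathbf X,\mathbf Y\rangle=\operatorname{Tr}\{\mathbf X^T\mathbf Y\}$. Let $\mathcal K$ be the set of nonnegative symmetric $n\times n$ matrices with zero diagonal and row sums at most $d$. Their eigenvalues are at least $-d$. If $\mathbf X,\mathbf Y\in\mathcal K$ have orthonormal eigenpairs $(\xi_i,\mathbf u_i)$ and $(\zeta_j,\mathbf v_j)$, then

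$$\langle e^{\mathbf X}-e^{\mathbf Y},\mathbf X-\mathbf Y\rangle=\sum_{i,j}(\mathbf u_i^T\mathbf v_j)^2(e^{\xi_i}-e^{\zeta_j})(\xi_i-\zeta_j)\ge e^{-d}\|\mathbf X-\mathbf Y\|_F^2.\tag{22}$$

Thus $\operatorname{Tr}\{\exp(\mathbf X)\}$, whose gradient is $\exp(\mathbf X)$, is strongly convex on $\mathcal K$. We use it in place of the squared residual in [4], and we center the $\ell_1$-penalty at the current iterate.

**Algorithm 5.2.1** Convex minimization with rounding

**Input:** $\mathbf C\in\mathbb R^{n\times n}$ and the degree bound $d$

**Output:** the last iterate $\mathbf A_k$

Set $\mu=e^{-d}/8$ and $\mathbf A_0=\mathbf 0$. For $k=1,\dots,\lceil2\log_2n\rceil+1$:

1. Compute, with error at most $1/12$ in the Frobenius norm, the minimizer over $\mathbf X\in\mathcal K$ of
$$\operatorname{Tr}\{\exp(\mathbf X)\}-\langle\mathbf C,\mathbf X\rangle+\mu\|\mathrm{vec}(\mathbf X-\mathbf A_{k-1})\|_1.$$
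2. Round each entry to the nearer of $0$ and $1$ to obtain $\mathbf A_k$.

**THEOREM 4.**

1. *If $\mathbf A\in\mathcal U(n,d)$ and $\|\mathbf N\|_{\max}\le e^{-d}/8$, then Algorithm 5.2.1 returns $\mathbf A$.*
2. *For $d\ge36$, there are $n$ and distinct $\mathbf A_+,\mathbf A_-\in\mathcal U(n,d)$ with*
$$\|\exp(\mathbf A_+)-\exp(\mathbf A_-)\|_F\le18e^{-0.8\lfloor d/36\rfloor}.$$

*Consequently, $\delta_{\rm sym}(d)=e^{-\Theta(d)}$ as $d\to\infty$.*

*Proof.* For the first statement we adapt the basic inequality for the lasso; see, e.g., [2]. Let $\mathbf X$ be the exact minimizer in step $k$, and let $\mathbf Z=\mathbf X-\mathbf A$. Let $\Omega$ be the set of positions where $\mathbf A_{k-1}$ and $\mathbf A$ differ. The first-order optimality condition, tested with $\mathbf A\in\mathcal K$, gives

$$\begin{aligned}\langle e^{\mathbf X}-e^{\mathbf A},\mathbf Z\rangle&\le\langle\mathbf N,\mathbf Z\rangle+\mu\|\mathrm{vec}(\mathbf A-\mathbf A_{k-1})\|_1-\mu\|\mathrm{vec}(\mathbf X-\mathbf A_{k-1})\|_1\\&\le\mu\sum_{i,j}|z_{ij}|+\mu\sum_{(i,j)\in\Omega}|z_{ij}|-\mu\sum_{(i,j)\notin\Omega}|z_{ij}|\\&\le2\mu\sqrt{|\Omega|}\,\|\mathbf Z\|_F.\end{aligned}$$

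By (22), $\|\mathbf Z\|_F\le\sqrt{|\Omega|}/4$. If $\Omega$ is empty, then $\mathbf A_k=\mathbf A$. Otherwise the computed minimizer is within $\sqrt{|\Omega|}/3$ of $\mathbf A$. Each wrongly rounded entry contributes at least $1/4$ to the squared distance, so $\mathbf A_k$ has at most $4|\Omega|/9$ wrong entries. Initially there are at most $n^2$ wrong entries, and therefore none remain at the end.

For the second statement, let $\mathbf Y$ be the adjacency matrix of the incidence graph of a generalized quadrangle of order $(5,5)$; see Godsil and Royle [6]. This graph has $312$ nodes, is bipartite and $6$-regular, and has girth $8$. Its distinct eigenvalues are $\pm6$, $\pm\sqrt{10}$, and $0$. Hence $\mathbf W=\mathbf Y^2-6\mathbf I$ is the adjacency matrix of a $30$-regular graph that shares no edge with $\mathbf Y$.

Set $\mathbf V=\mathbf W+\mathbf Y$ and $\mathbf S_\pm=-\mathbf W\pm\mathbf Y$, so that $|\mathbf S_\pm|=\mathbf V$. Let $t=\lfloor d/36\rfloor$, let $\mathbf J_t$ be the $t\times t$ matrix of ones, and define

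$$\mathbf A_\pm=\frac12\begin{bmatrix}\mathbf V+\mathbf S_\pm&\mathbf V-\mathbf S_\pm\\\mathbf V-\mathbf S_\pm&\mathbf V+\mathbf S_\pm\end{bmatrix}\otimes\mathbf J_t.$$

These are the adjacency matrices of two distinct $36t$-regular undirected graphs. One orthogonal similarity, the same for both signs, takes them to $t\mathbf V\oplus t\mathbf S_\pm\oplus\mathbf 0$.

On an eigenvector of $\mathbf Y$ with eigenvalue $\theta$, the matrix $\mathbf S_\pm$ has the eigenvalue $6-\theta^2\pm\theta$. The two values coincide when $\theta=0$. Otherwise both are at most $-4+\sqrt{10}<-0.8$. The Frobenius distance between the exponentials is therefore at most $\sqrt{312}\,e^{-0.8t}\le18e^{-0.8t}$.

The first statement implies $\delta_{\rm sym}(d)\ge e^{-d}/4$, and the second gives the upper bound. ■

## 6 Conclusion

A directed network with degrees at most $d$ is determined by its communicability matrix under entrywise noise whose admissible level does not depend on the number of nodes. For large $d$, the worst-case threshold is $d^{-\Theta(d)}$, compared with $e^{-\Theta(d)}$ for undirected networks.

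The constants in the exponents have not been optimized, and typical networks may tolerate much more noise than those of Section 4. Our results make no claim about the convergence of the iterations in [4], and Algorithm 5.1.1 is not practical because of the size of $K_d$. It remains open whether directed networks can be recovered at noise level $d^{-O(d)}$ in time polynomial in both $n$ and $d$.

## 7 Appendix

Two examples show why the proof of Theorem 1 has to be arithmetic. Let $\mathbf P$ be the adjacency matrix of the directed cycle with four nodes.

**EXAMPLE 7.1.** The matrix $\mathbf A=\mathbf P\otimes\mathbf J_4\in\mathcal D(16,4)$ is normal, with nonzero eigenvalues $\pm4$ and $\pm4\mathrm i$. The matrix

$$\mathbf A'=(1-\pi/4)\mathbf A+(\pi/4)\mathbf A^T$$

has the same eigenvectors and eigenvalues, except that $\pm4\mathrm i$ becomes $\pm(4-2\pi)\mathrm i$. Thus $\exp(\mathbf A')=\exp(\mathbf A)$, and $\mathbf A'$ is the principal logarithm of $\exp(\mathbf A)$. Rounding $\mathbf A'$ gives $\mathbf A^T$, in which every edge is reversed.

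The matrices $\mathbf A$ and $\mathbf A'$ are both nonnegative and have the same row and column sums. Hence neither nonnegativity nor an $\ell_1$-penalty distinguishes them, and (14) fails for general real weights.

**EXAMPLE 7.2.** In the same way, $\exp(\pi\mathbf P)=\exp(\pi\mathbf P^T)$. For a fraction $a/q\in[3,4]$, the exponentials of $(a/q)\mathbf P$ and $(a/q)\mathbf P^T$ therefore differ by $O(|\pi-a/q|)$. Theorem 1 with $R=4$ gives $|\pi-a/q|\ge c\,q^{-4\kappa}$ for an absolute constant $c>0$. Already for $n=4$, the theorem thus contains Mahler's result [9] that $\pi$ is not a Liouville number.
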